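\documentclass[aps,pra]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Second-order optimal estimation of an expectation value from $k$ pure-state copies at a time:
a $2k-1$ law for observables with equally spaced levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many of $N$ copies of a pure state must be measured jointly to estimate an observable's expectation value optimally, when the {\it a priori} distribution has a smooth positive density $f$. The choice of measurement matters at order $N^{-2}$ in the minimum mean squared error. For an observable with $L+1$ equally spaced levels, and for $k\ge2$ or $L=1$, we show that adaptive measurements on $k$ copies at a time are optimal to this order if and only if $\ln f$ has no Fourier component of order $2kL$ or higher along the phase rotations generated by the observable. We find the loss exactly when $k$ is large enough or the phase dependence of $f$ is weak enough. For $k=1$ we give a necessary and sufficient condition for an arbitrary observable. It follows that, for equally spaced levels, $k$ copies suffice for every $\ln f$ that is a polynomial of degree $r$ in the density matrix precisely when $r\le 2k-1$.
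\end{abstract}

\maketitle

\section{Introduction}

The usual way to find the expectation value of an observable $\Omega$ is to measure $\Omega$ on each of $N$ copies of the state and average the outcomes. This is the best unbiased procedure \cite{DAriano}. Hayashi, Horibe, and Hashimoto \cite{HHH} showed that a biased one does better for a pure state drawn from the unitary invariant distribution in dimension $d$. The measurement stays the same, but the $d$ eigenvalues of $\Omega$ are added to the sample as default data. The mean squared error then falls from $V/N$ to $V/(N+d)$, where $V$ is the average variance of $\Omega$. Thus the prior knowledge is worth $d$ copies, and no joint measurement is needed to make use of it.

Marvian and Spekkens \cite{Marvian} traced the sufficiency of separate measurements to symmetry. They extended it to all pure-state priors that are invariant under the unitaries commuting with $\Omega$. For other priors the optimal measurement solves Personick's operator equation \cite{Personick}, which involves all $N$ copies. Lower bounds on the error follow from the Bayesian Cram\'er-Rao inequalities \cite{Borovkov,GillLevit,Tsang}. Neither approach says how large a joint measurement is necessary. When several parameters are estimated, joint measurements can beat separate ones at order $1/N$ \cite{GillMassar,Bagan}, and two-copy measurements sometimes close the gap \cite{Li}. For one expectation value and a smooth prior there is no gap at that order.

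This leaves a question about the default data. For a prior without symmetry, how many copies must be measured jointly to obtain its full worth?

Consider the estimation of $\sigma_z$ for a pure qubit whose Bloch vector has the density
\begin{equation}
 f\propto\exp\left(\alpha\sin^r\vartheta\,\cos r\varphi\right),\qquad \alpha\ne0 ,
 \label{example}
\end{equation}
with $r$ a positive integer. The shift that should be added to the sample average now depends on the azimuth $\varphi$, which a measurement of $\sigma_z$ does not reveal. Spending a copy on $\varphi$ raises the error at order $N^{-2}$, the same order as the gain. The expectation value of a $k$-copy observable contains azimuthal harmonics up to order $k$, so one might guess that $r$ copies have to be measured together. We will find that the least sufficient number is $\lceil (r+1)/2\rceil$. For instance, pairs are enough for $r=3$ but not for $r=4$.

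In this paper we consider pure states with a smooth, strictly positive prior density, and we compare errors up to $o(N^{-2})$. Section~II expresses the error as a completed square. Sections~III and IV determine when $k$-copy measurements are optimal for an observable with equally spaced levels, provided $k\ge2$ or there are only two levels. Such observables include all qubit observables, projectors, Pauli operators, and spin components. Section~V treats $k=1$ for every observable.

Several tools are borrowed. The integration by parts in Sec.~II is the one behind Refs.~\cite{Borovkov,GillLevit,Tsang}. The relation of weak values \cite{AAV} to estimation errors and to phase sensitivity is known \cite{Hall,Hofmann}, as is the use of a preliminary estimate to select a measurement \cite{GillMassar}. Our contribution is the $k$-copy lower bound, the protocol that meets it, and the resulting criteria.

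\section{Optimal estimation for a smooth prior}

Let $\rho=\ket\phi\bra\phi$ be a pure state in dimension $d$, and let $\Omega$ not be a multiple of the identity. Write $\av{\cdots}_0$ for the unitary invariant average and $\av{\cdots}=\av{f\cdots}_0$ for the prior average. Throughout, $f$ is infinitely differentiable and strictly positive. Put
\[
 \theta=\tr\rho\Omega,\qquad \sigma^2=\tr\rho\Omega^2-\theta^2,\qquad V=\av{\sigma^2}.
\]
The symbol $H$ denotes the sum of $\Omega$ over the copies under discussion.

All positive-operator-valued measures (POVMs) have finitely many outcomes. Splitting an element while keeping its estimate does not change the error, so we take the elements to be $\ket{v_a}\bra{v_a}$. With estimates $\omega_a$, the mean squared error is
\begin{equation}
 \Delta=\Big\langle\sum_a p_a(\omega_a-\theta)^2\Big\rangle,\qquad
 p_a=|\braket{v_a}{\phi^{\otimes N}}|^2 .
\end{equation}
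Its infimum over all measurements and estimates is $\Delta_{\rm opt}$.

Let $D$ be the derivative at $s=0$ along the flow $\phi\mapsto e^{s\Omega/2}\phi/\|e^{s\Omega/2}\phi\|$. Then
\begin{equation}
 D\theta=\sigma^2,\qquad D\ket{\phi^{\otimes N}}=\tfrac12(H-N\theta)\ket{\phi^{\otimes N}} .
 \label{flow}
\end{equation}
Under the invariant distribution, the populations $\pi_i$ in an eigenbasis of $\Omega$ are uniform on the simplex and independent of the phases. The flow fixes the phases and gives $D\pi_i=\pi_i(\Omega_i-\theta)$. This vector field is tangent to the faces of the simplex and has divergence $\tr\Omega-d\theta$. Hence every smooth function $Y$ satisfies
\begin{equation}
 \av{DY}=-\av{gY},\qquad g\equiv\tr\Omega-d\theta+D\ln f .
 \label{g}
\end{equation}

For a measurement with real outputs $y_a$ and a real function $q$ of the state, define the {\it residual}
\begin{equation}
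 x_q(\phi)=\sum_a\left|\bra{v_a}\big(y_a-H-q(\phi)\big)\ket{\phi^{\otimes N}}\right|^2 .
\end{equation}
Completeness of the POVM and the triangle inequality give
\begin{equation}
 \left|\sqrt{x_q}-\sqrt{x_{q'}}\right|\le|q-q'| .
 \label{triangle}
\end{equation}
Take $y_a=N\omega_a$ and put $e_a=y_a-N\theta$. Expanding with Eq.~(\ref{flow}), we have
\[
 x_g=\sum_a p_ae_a^2-2\sum_a e_a(Dp_a+gp_a)+N\sigma^2+g^2 .
\]
Equation~(\ref{g}) with $Y=e_ap_a$ gives $\av{e_a(Dp_a+gp_a)}=N\av{\sigma^2p_a}$. Therefore
\begin{equation}
 N^2\Delta=NV-\av{g^2}+\av{x_g}
 \label{square}
\end{equation}
for every procedure and every $N$. The task is to make $\av{x_g}$ small.

Two simple operations will be used repeatedly. The first is {\it padding}. If further copies are measured by a POVM whose vectors are eigenvectors of $H$, and the eigenvalue is added to the output, the residual is unchanged.

The second is the {\it tilted measurement}. Given a Hermitian operator $G$ on $k$ copies, measure $H+G/M$ on each of $M$ blocks of $k$ copies, and output the sum of the results. Acting on $\bra{v_a}$, the operator $y_a-H$ equals the average of $G$ over the blocks. Its variance is at most $\|G\|^2/M$, so
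\begin{equation}
 x_q(\phi)\le\|G\|^2/M\qquad\mbox{whenever}\quad q(\phi)=\tr G\rho^{\otimes k}.
 \label{tilt}
\end{equation}

By the Stone-Weierstrass theorem, $g$ is a uniform limit of functions $\tr G\rho^{\otimes k}$ if $k$ is unrestricted. Equations~(\ref{triangle}) and (\ref{tilt}), with padding, show that the infimum of $\av{x_g}$ tends to zero as $N\to\infty$. We obtain the benchmark
\begin{equation}
 \Delta_{\rm opt}=\frac VN-\frac{\av{g^2}}{N^2}+o(N^{-2})
 =\frac{V}{N+\kappa}+o(N^{-2}),\qquad \kappa=\frac{\av{g^2}}{V}.
 \label{opt}
\end{equation}
For $f=1$ we have $\av{g^2}=-\av{Dg}=dV$, so $\kappa=d$, as in Ref.~\cite{HHH}.

\section{Lower bound for $k$-copy measurements}

By a {\it $k$-copy measurement} we mean either of the following.
\begin{enumerate}
\item A sequence of POVMs, each acting on a block of at most $k$ fresh copies. The block size and the POVM may depend on earlier outcomes.
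\item A POVM whose elements are separable with respect to a fixed division into blocks of at most $k$ copies. This allows blocks to be revisited.
\end{enumerate}
Our lower bounds hold for both kinds, and our protocols are of the first kind. In both cases we may refine the POVM so that each $v_a$ is a product over blocks. Let $\Delta_k$ be the infimum of $\Delta$ over these measurements. By Eqs.~(\ref{square}) and (\ref{opt}),
\begin{equation}
 \Gamma_k\equiv N^2(\Delta_k-\Delta_{\rm opt})=\inf_{k\text{-copy}}\av{x_g}+o(1).
 \label{gap}
\end{equation}

In this section and the next, the distinct eigenvalues of $\Omega$ are equally spaced. After a shift and a rescaling they are $0,1,\ldots,L$, with arbitrary multiplicities. Put
\[
 n=kL,\qquad \phi_t=e^{it\Omega}\phi .
\]
We call the circle $\{\phi_t\}$ an {\it orbit}, and an overline denotes the uniform mean over $0\le t<2\pi$.

On each orbit, let $g_k$ be the orthogonal projection of $g$ onto the trigonometric polynomials in $t$ of degree at most $2n-1$, with respect to the weight $f(\phi_t)\,dt$. The Gram matrix is invertible and continuous in $\phi$, so $g_k$ is a continuous function of the state. Define
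\begin{equation}
 h=g-g_k,\qquad \delta_k^2=\av{h^2},\qquad
 \Lambda=\max_{\phi,t}\frac{f(\phi_t)}{f(\phi)},\qquad
 \lambda_k=8\pi n^2\Lambda\|h\|,
 \label{defs}
\end{equation}
where $\|h\|=\max|h|$. On every orbit, the Fourier coefficients of $fh$ of order $|m|<2n$ vanish.

Fix an orbit and write $z=e^{it}$. The amplitude of outcome $a$ factorizes over the blocks $b$,
\[
 A_a(z)=\braket{v_a}{\phi_t^{\otimes N}}=\prod_b A_{ab}(z),
\]
and each $A_{ab}$ is a polynomial of degree at most $n$. Outcomes with $A_a\equiv0$ contribute nothing and are dropped. The weak value of $H$ is
\begin{equation}
 W_a=\frac{\bra{v_a}H\ket{\phi_t^{\otimes N}}}{A_a}=\sum_b\frac{zA_{ab}'(z)}{A_{ab}(z)} .
\end{equation}
Except at finitely many $t$, we have
\begin{equation}
 x_q=\sum_a|A_a|^2\,|y_a-W_a-q|^2,\qquad \partial_t|A_a|=-|A_a|\im W_a .
 \label{weak}
\end{equation}
With $Z_a=y_a-\re W_a-g_k$, it follows that
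\begin{equation}
 \av{x_g}=\zeta^2+F-2J+\delta_k^2,
 \label{split}
\end{equation}
where
\[
 \zeta^2=\Big\langle\sum_a|A_a|^2Z_a^2\Big\rangle,\qquad
 F=\Big\langle\sum_a(\partial_t|A_a|)^2\Big\rangle,\qquad
 J=\Big\langle\sum_a|A_a|^2Z_ah\Big\rangle .
\]
Here $4F$ is the average Fisher information about the phase $t$. Only the term $J$ can bring the residual below $\delta_k^2$, and we will bound it by means of $F$.

On the fixed orbit, introduce
\[
 \mu_a=\overline{|A_a|^2},\qquad c_a=\exp\overline{\ln|A_a|^2},\qquad
 Q_a=\prod_b\overline{|A_{ab}|^2},\qquad F_a=\overline{(\partial_t|A_a|)^2}.
\]
The number $Q_a$ is the probability of outcome $a$ when every block receives its own independent uniform phase. Thus $\sum_aQ_a=\sum_a\mu_a=1$. The inequality of arithmetic and geometric means gives $Q_a\ge c_a$.

The maximum and minimum of $|A_a|$ on the circle differ by at most half its total variation, hence by at most $\pi\sqrt{F_a}$. Both $\sqrt{\mu_a}$ and $\sqrt{c_a}$ lie between them. Call $a$ {\it flat} if $\pi\sqrt{F_a}\le\sqrt{\mu_a}/2$. For a flat outcome $u=|A_a|/\sqrt{\mu_a}$ is at least $1/2$, and in this range
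\[
 \ln u^2\ge u^2-1-3(u-1)^2 .
\]
Taking the mean gives $\ln(c_a/\mu_a)\ge-3\pi^2F_a/\mu_a$, so $\mu_a-c_a\le3\pi^2F_a$. Any other outcome has $\mu_a<4\pi^2F_a$. Consequently
\begin{equation}
 \sum_a(Q_a-c_a)=\sum_a(\mu_a-c_a)\le4\pi^2\sum_aF_a .
 \label{budget}
\end{equation}

The order $2n$ enters through the following lemma.

\medskip
\noindent{\bf Lemma.} {\it Let $A$ be a polynomial of degree at most $n$ with no zero on the unit circle, and let $c=\exp\overline{\ln|A|^2}$. Let $\eta(t)$ be real and continuous on the circle, with vanishing Fourier coefficients of order $|m|<2n$. Then}
\begin{equation}
 \left|\,\overline{\eta\,\re(zA'/A)}\,\right|
 \le\frac{2n^2}{\pi}\,\max|\eta|\left(\frac{\overline{|A|^2}}{c}-1\right).
 \label{lemma}
\end{equation}

To prove it, we may assume $\max|\eta|=1$. For each zero $z_j$ of $A$, put $\beta_j=z_j$ if $|z_j|<1$ and $\beta_j=1/z_j^*$ otherwise. On the circle,
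\[
 \re\frac{zA'}{A}=\frac12\sum_j\left(1\pm\frac{1-|\beta_j|^2}{|1-\beta_j^*z|^2}\right),
\]
with the upper sign for zeros inside the disc. The fraction is the Poisson kernel. The left side of Eq.~(\ref{lemma}) is therefore at most $\frac12\sum_j|\tilde\eta(\beta_j)|$, where $\tilde\eta$ is the harmonic extension of $\eta$.

We can write $\tilde\eta=\re\Psi$, where $\Psi$ is holomorphic in the disc, vanishes to order at least $2n$ at the origin, and has $|\re\Psi|<1$. For $|\re w|<\pi/4$ one has $|\re w|\le|\tan w|<1$. The Schwarz lemma applied to $\tan(\pi\Psi/4)$ then gives
\begin{equation}
 |\tilde\eta(\beta)|\le\frac4\pi|\beta|^{2n}.
 \label{schwarz}
\end{equation}

Next put $B(z)=\prod_j(1-\beta_j^*z)=1+\sum_{i=1}^nb_iz^i$. On the circle $|A|$ is proportional to $|B|$, and $\overline{\ln|B|}=0$. Hence $|A|^2=c|B|^2$ and $\overline{|A|^2}/c-1=\sum_i|b_i|^2$. For $\beta_j\neq0$, the equation $B(1/\beta_j^*)=0$ reads $(\beta_j^*)^n=-\sum_ib_i(\beta_j^*)^{n-i}$. By the Cauchy-Schwarz inequality,
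\[
 |\beta_j|^{2n}\le n\sum_i|b_i|^2 .
\]
Inserting this in Eq.~(\ref{schwarz}) and summing over at most $n$ zeros proves the lemma.

\medskip
Let $f_+$ be the maximum of $f$ on the orbit, and put $\zeta_a^2=\overline{f|A_a|^2Z_a^2}$. For a flat outcome we split $|A_a|^2$ into $c_a$ and $|A_a|^2-c_a$.

For the first part, note that $\overline{fh(y_a-g_k)}=0$. We apply the lemma to each $A_{ab}$ with $\eta=fh$, and use $\sum_bs_b\le\prod_b(1+s_b)-1$ for $s_b\ge0$. Since geometric means multiply, the result is
\begin{equation}
 c_a\left|\overline{fhZ_a}\right|\le\frac{2n^2}{\pi}f_+\|h\|\,(Q_a-c_a).
 \label{part1}
\end{equation}
For the second part, $\sqrt{c_a}\le\sqrt{\mu_a}\le2|A_a|$ implies $\big||A_a|^2-c_a\big|\le3\pi\sqrt{F_a}\,|A_a|$. Hence
\begin{equation}
 \left|\overline{(|A_a|^2-c_a)fhZ_a}\right|\le3\pi\|h\|\,\zeta_a\sqrt{f_+F_a}.
 \label{part2}
\end{equation}
An outcome that is not flat satisfies
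\begin{equation}
 \left|\overline{|A_a|^2fhZ_a}\right|\le\|h\|\,\zeta_a\sqrt{f_+\mu_a}
 \le2\pi\|h\|\,\zeta_a\sqrt{f_+F_a}.
 \label{part3}
\end{equation}

We sum Eqs.~(\ref{part1})--(\ref{part3}) over outcomes, use Eq.~(\ref{budget}), and average over orbits. Since $\langle\sum_a\zeta_a^2\rangle_0=\zeta^2$ and $\langle f_+\sum_aF_a\rangle_0\le\Lambda F$, the Cauchy-Schwarz inequality yields
\begin{equation}
 |J|\le\|h\|\left(3\pi\zeta\sqrt{\Lambda F}+8\pi n^2\Lambda F\right)
 \le\lambda_k\left(\zeta\sqrt F+F\right).
 \label{J}
\end{equation}
It follows that
\[
 \zeta^2+F-2J\ge(\zeta-\lambda_k\sqrt F)^2+(1-2\lambda_k-\lambda_k^2)F ,
\]
which is nonnegative if $\lambda_k\le2/5$.

For general $\lambda_k$, write $X=\av{x_g}=U^2+F$ with $U^2=\langle\sum_a|A_a|^2(Z_a-h)^2\rangle$. Then $\zeta\le U+\delta_k$ and $\delta_k^2\le J+U\delta_k$. If $X\le\delta_k^2$, both $U$ and $\sqrt F$ are at most $\sqrt X\le\delta_k$. Equation~(\ref{J}) then gives $\delta_k^2\le(1+3\lambda_k)\delta_k\sqrt X$.

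We conclude that, for every $N$, every $k\ge1$, and every $k$-copy measurement,
\begin{equation}
 \av{x_g}\ge\frac{\delta_k^2}{(1+3\lambda_k)^2},\qquad\mbox{and}\qquad
 \av{x_g}\ge\delta_k^2\quad\mbox{if}\quad\lambda_k\le\frac25 .
 \label{lower}
\end{equation}

\section{Optimal estimation with $k$-copy measurements}

We now show that the residual for $g_k$ can be made to vanish when $k\ge2$ or $L=1$. We first suppose that the orbit is known, and afterwards remove this assumption.

Let $P_j$ be the spectral projectors of $\Omega$. Call $\phi$ {\it generic} if every $P_j\phi$ is nonzero, which is true almost surely. For a generic state,
\[
 \ket{\phi_t^{\otimes k}}=\sum_{j=0}^nz^j\ket{\xi_j},\qquad H\ket{\xi_j}=j\ket{\xi_j},
\]
and all the $\xi_j$ are nonzero. Fix such a state. We say that a real trigonometric polynomial $q(t)$ is {\it attainable} if sequential measurements on finitely many blocks can make $\max_tx_q(\phi_t)$ arbitrarily small.

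By continuity it is enough to check this away from the zeros of the amplitudes. There, by Eq.~(\ref{weak}), $x_q$ is the expectation of $|y-W-q|^2$ over the outcomes. When protocols are run in succession, their weak values add, and we can add their outputs. Sums of attainable functions are therefore attainable.

Every $q$ of degree at most $n$ is attainable by a tilted measurement. Indeed, the expectation value of $\ket{\xi_0}\bra{\xi_m}$ in $\phi_t^{\otimes k}$ is a nonzero multiple of $z^m$, so Eq.~(\ref{tilt}) applies with a suitable $G$.

It remains to treat a harmonic of order $m$ with $n<m<2n$. By moving the origin of $t$, we may take $q=-\alpha\cos mt$ with $\alpha>0$. For $0<\epsilon<1/2$, consider
\begin{equation}
 A(z)=\frac{z-\epsilon}{1-\epsilon z}\,(1-\epsilon^nz^n)=\sum_{j=0}^na_jz^j .
 \label{blaschke}
\end{equation}
This is a polynomial of degree $n$ with real coefficients $|a_j|\le1$. The first factor has unit modulus on the circle, so $|A|^2=1+O(\epsilon^n)$ there. Its weak value is $zA'/A=\ell(t)+R(t)$, where
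\begin{equation}
 \ell(t)=1+2\sum_{j=1}^{n-1}\epsilon^j\cos jt,\qquad
 R(t)=2\sum_{j\ge n}\epsilon^j\cos jt-n\sum_{j\ge1}\epsilon^{jn}e^{ijnt}.
 \label{ellR}
\end{equation}

For $l=0,\ldots,m-1$, put $t_l=t+2\pi l/m$ and
\[
 \ket{u_l}=\sum_{j=0}^na_j\,e^{-2\pi ijl/m}\frac{\ket{\xi_j}}{\|\xi_j\|^2},
 \qquad\mbox{so that}\qquad\braket{u_l}{\phi_t^{\otimes k}}=A(e^{it_l}).
\]
Let $p=\min_j\|\xi_j\|^2$. Because $m>n$, the off-diagonal terms cancel in the sum
\begin{equation}
 \frac pm\sum_l\ket{u_l}\bra{u_l}=p\sum_ja_j^2\frac{\ket{\xi_j}\bra{\xi_j}}{\|\xi_j\|^4}\le1 .
\end{equation}
This operator commutes with $H$. We can therefore complete the elements $(p/m)\ket{u_l}\bra{u_l}$ to a POVM by adding eigenvectors of $H$.

Apply this POVM to $M$ blocks, and write the weak value of block $b$ as $\ell_b+R_b$. For outcome $l$ we take $\ell_b=\ell(t_l)$ and $R_b=R(t_l)$. For an added outcome, $\ell_b$ is the eigenvalue and $R_b=0$.

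The $R_b$ are independent and are $O(\epsilon^n)$. Outcome $l$ has probability $(p/m)[1+O(\epsilon^n)]$. A uniform average of $R(t_l)$ over $l$ retains only the frequencies divisible by $m$. Hence the expectation over outcomes is
\begin{equation}
 {\rm E}\,R_b=2p\,\epsilon^m\cos mt+O(\epsilon^{2n}),
\end{equation}
uniformly in $t$. Choose $\epsilon$ so that $2pM\epsilon^m=\alpha$, and let $M\to\infty$. Since $m<2n$, we have $M\epsilon^{2n}\to0$, and so
\begin{equation}
 {\rm E}\Big|\sum_bR_b-\alpha\cos mt\Big|^2=O\big(M\epsilon^{2n}+M^2\epsilon^{4n}\big)\to0 .
 \label{drift}
\end{equation}

The other part of the weak value, $q'=\sum_b\ell_b$, may be large. It is, however, a real trigonometric polynomial of degree less than $n$, and its coefficients are known from the outcomes. We follow with a tilted measurement for this $q'$, with output $y$ and weak value $W'$, and take $y$ as the final output. Then
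\[
 y-W-q=(y-W'-q')-\Big(\sum_bR_b-\alpha\cos mt\Big).
\]
For fixed $M$ there are finitely many possible $q'$. The first term can thus be made uniformly small in mean square by using enough blocks in the tilted measurement. Together with Eq.~(\ref{drift}), this shows that every real trigonometric polynomial of degree at most $2n-1$ is attainable. In particular, $g_k$ is attainable on each generic orbit.

The orbit can be learned without increasing the residual. Measure many blocks with a fixed POVM that consists of eigenvectors of $H$ and is informationally complete within each eigenspace. Its outcome probabilities determine
\[
 T_k(\phi)=\sum_j\ket{\xi_j}\bra{\xi_j}=\overline{(\ket{\phi_t}\bra{\phi_t})^{\otimes k}} .
\]
Suppose that $T_k(\phi')=T_k(\phi)$ with $\phi$ generic. A partial trace gives $T_1(\phi')=T_1(\phi)$, so $P_j\phi'=e^{i\gamma_j}P_j\phi$ for some phases $\gamma_j$. For $L=1$ this places $\phi'$ on the orbit of $\phi$, up to a global phase. For $k\ge2$ we also have $T_2(\phi')=T_2(\phi)$. This forces $\gamma_i+\gamma_j$ to depend only on $i+j$, modulo $2\pi$. Then $\gamma_{j+1}-\gamma_j$ is constant, and $\phi'$ is again on the orbit.

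Let $\hat\phi$ be a state whose outcome probabilities are closest to the observed frequencies. By the law of large numbers and compactness, the distance from $\hat\phi$ to the true orbit tends to zero in probability.

For each protocol on finitely many blocks, the function $\chi(\phi)=\max_tx_{g_k}(\phi_t)$ is continuous on the whole state space and constant on orbits. We have shown that the infimum of these functions vanishes at every generic state. Every open cover of the generic states has a countable subcover, so the same is true of a countable subfamily. By dominated convergence, for any $\varepsilon>0$ there are finitely many protocols with $\av{\min_i\chi_i}<\varepsilon$. Pad them to a common number of copies, which does not depend on $N$.

Now use all the other copies to obtain $\hat\phi$, measuring $\Omega$ on any that do not fill a block. Run the protocol that minimizes $\chi_i(\hat\phi)$, and add the eigenvalues from the first stage to its output. As with padding, the first stage contributes nothing to the residual. Thus $x_{g_k}(\phi)$ is at most the expectation of $\chi_i(\phi)$ for the chosen $i$, and this tends to $\min_i\chi_i(\phi)$ for generic $\phi$. Dominated convergence gives $\limsup_N\av{x_{g_k}}\le\varepsilon$. Since $\varepsilon$ is arbitrary, Eqs.~(\ref{triangle}) and (\ref{gap}) imply
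\begin{equation}
 \limsup_{N\to\infty}\Gamma_k\le\delta_k^2 .
 \label{upper}
\end{equation}

The condition $\delta_k=0$ can be read off from the prior. For $m\ne0$, let $C_m(\phi)=\overline{e^{-imt}\ln f(\phi_t)}$. The flow that defines $D$ commutes with the phase rotations, and $\theta$ is constant on orbits. The $m$th Fourier coefficient of $g$ is therefore $DC_m$. If this vanishes identically, $C_m$ is constant along the flow. As $s\to\infty$ the flow carries every state to an eigenstate of $\Omega$, where $C_m=0$. Hence
\begin{equation}
 DC_m\equiv0\quad\Longleftrightarrow\quad C_m\equiv0 .
 \label{equiv}
\end{equation}
So $\delta_k=0$ exactly when $\ln f$ has no Fourier component of order $|m|\ge2n$ on any orbit.

Finally, we examine the condition $\lambda_k\le2/5$. Let $S$ be any real trigonometric polynomial of degree less than $2n$ on an orbit. Then $g_k-S$ is the weighted projection of $g-S$, so $\overline{(g_k-S)^2}\le\Lambda\max|g-S|^2$. Since it has fewer than $4n$ Fourier coefficients,
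\[
 \max|h|\le\big(1+\sqrt{4n\Lambda}\big)\max|g-S|
\]
on that orbit. If $S$ is the Fourier partial sum of the smooth function $g$, the right side decays faster than any power of $n$, uniformly over orbits. Thus $\lambda_k\to0$ as $k\to\infty$. Taking $S=\overline g$ instead shows that, for fixed $k$, $\lambda_k$ is small when $\ln f$ is close in the $C^1$ norm to a phase-independent function.

Combining Eqs.~(\ref{lower}), (\ref{upper}), and (\ref{equiv}) with $\av{g^2}=\av{g_k^2}+\delta_k^2$, we reach the main result.

\medskip
\noindent{\bf Theorem 1.} {\it Let the distinct eigenvalues of $\Omega$ be $0,1,\ldots,L$, let $f$ be smooth and strictly positive, and suppose that $k\ge2$ or $L=1$. Then
\begin{equation}
 \frac{\delta_k^2}{(1+3\lambda_k)^2}\le\liminf_{N\to\infty}\Gamma_k
 \le\limsup_{N\to\infty}\Gamma_k\le\delta_k^2 .
\end{equation}
In particular, $\Delta_k=\Delta_{\rm opt}+o(N^{-2})$ if and only if, for every $\phi$, the function $\ln f(e^{it\Omega}\phi)$ is a trigonometric polynomial in $t$ of degree at most $2kL-1$. If $\lambda_k\le2/5$, then
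\begin{equation}
 \Delta_k=\frac VN-\frac{\av{g_k^2}}{N^2}+o(N^{-2}).
 \label{exact}
\end{equation}
For each $f$, the last condition holds for all sufficiently large $k$. For each $k$, it holds when $\ln f$ is sufficiently close in $C^1$ to a phase-independent function.}

\section{Estimation with separate measurements}

For $k=1$ and more than two levels, $T_1$ no longer determines the orbit, and the criterion changes. Here we need no assumption on the spacing. Let $\Omega=\sum_{j=0}^L\Omega_jP_j$ with distinct $\Omega_j$, and put
\[
 \phi_\gamma=\sum_je^{i\gamma_j}P_j\phi .
\]
In this section an overline is the mean over the torus of phases $\gamma=(\gamma_0,\ldots,\gamma_L)$. Let ${\cal L}$ be the linear span of the functions $e^{i(\gamma_i-\gamma_j)}$, including the constants. The argument for Eq.~(\ref{equiv}) applies to every nonconstant Fourier component on the torus. Hence $g(\phi_\gamma)\in{\cal L}$ for all $\phi$ if and only if $\ln f(\phi_\gamma)\in{\cal L}$ for all $\phi$.

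Suppose first that this condition holds. On the torus of a generic state, $g$ is then the expectation value of a Hermitian combination of the operators $P_i\ket\phi\bra\phi P_j$. A tilted single-copy measurement makes $x_g$ uniformly small there. The torus is determined by $T_1(\phi)$. The selection argument of Sec.~IV, with tori in place of orbits, gives $\Gamma_1\to0$.

Conversely, suppose that $\av{x_g}\to0$ along some sequence of one-copy measurements. Since $f$ is bounded below, we may pass to a subsequence on which $\overline{x_g(\phi_\gamma)}\to0$ for almost every $\phi$. Fix such a state. After dropping amplitudes that vanish identically, write
\[
 A_a(\gamma)=\sqrt{Q_a}\,\prod_b\sum_ju_{abj}e^{i\gamma_j},\qquad\sum_j|u_{abj}|^2=1 .
\]
As before, $Q_a$ is the outcome distribution for independently dephased copies. Put
\[
 r_{ab}(\gamma)=\Big|\sum_ju_{abj}e^{i\gamma_j}\Big|^2-1 ,
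\]
which lies between $-1$ and $d-1$. On this interval $1+r\le\exp[r-r^2/(2d^2)]$.

Let $\nu$ be the convolution of the uniform distributions on $[0,2\pi/|\Omega_i-\Omega_j|]$ for $i<j$. It is supported on an interval $[0,\tau]$, and its Fourier transform vanishes at every nonzero level difference. Writing $\gamma(t)_j=\gamma_j+t\Omega_j$, we thus have $\int r_{ab}(\gamma(t))\,d\nu(t)=0$. It follows that
\begin{equation}
 m_a(\gamma)\equiv\min_{0\le t\le\tau}|A_a(\gamma(t))|^2\le Q_ae^{-S_a(\gamma)},\qquad
 S_a(\gamma)\equiv\frac1{2d^2}\sum_b\int r_{ab}(\gamma(t))^2\,d\nu(t).
 \label{min}
\end{equation}
Equation~(\ref{weak}) holds for any $\Omega$, and gives $\sum_a\big|\partial_t|A_a|^2\big|\le2\sqrt{x_g}$. Therefore
\[
 \sum_a\overline{m_a}\ge1-2\tau\,\overline{\sqrt{x_g}}\to1 .
\]
Using Eq.~(\ref{min}) and $m_a\le|A_a|^2$, we obtain
\begin{equation}
 \sum_aQ_a\left[\,\overline{1-e^{-S_a}}+\overline{\min(1,|y_a-W_a-g|^2)}\,\right]
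 \le2\Big(1-\sum_a\overline{m_a}\Big)+\overline{x_g}\to0 .
\end{equation}
We can therefore choose one outcome $a$ of each measurement so that both $S_a$ and $y_a-W_a-g$ tend to zero in measure on the torus.

The functions $S_a$ belong to a fixed finite-dimensional space of trigonometric polynomials. In such a space convergence in measure implies uniform convergence, so $\overline{S_a}\to0$. With $\epsilon_b^2=1-\max_j|u_{abj}|^2$, we find
\[
 \sum_b\epsilon_b^2\le\sum_b\Big(1-\sum_j|u_{abj}|^4\Big)
 =\sum_b\overline{r_{ab}^2}=2d^2\,\overline{S_a}\to0 .
\]
The weak value of copy $b$ is
\[
 \frac{\sum_j\Omega_ju_{abj}e^{i\gamma_j}}{\sum_ju_{abj}e^{i\gamma_j}} .
\]
Expanding about the largest term of the denominator, we see that it is an element of ${\cal L}$ up to a uniform error $O(\epsilon_b^2)$. Thus $W_a$ is uniformly within $o(1)$ of ${\cal L}$, and $g(\phi_\gamma)$ is a limit in measure of elements of ${\cal L}$. A finite-dimensional space is closed under such limits. Hence $g(\phi_\gamma)\in{\cal L}$ for almost every $\phi$, and by continuity for all $\phi$. We have proved the following.

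\medskip
\noindent{\bf Theorem 2.} {\it Let $\Omega$ be any observable that is not a multiple of the identity, and let $f$ be smooth and strictly positive. If $\ln f(\phi_\gamma)\in{\cal L}$ for every $\phi$, then $\Delta_1=\Delta_{\rm opt}+o(N^{-2})$. Otherwise $\liminf_{N\to\infty}\Gamma_1>0$.}

\section{Discussion and Concluding Remarks}

The two theorems together decide, for every $k$, when $k$-copy measurements are optimal to order $N^{-2}$ for equally spaced levels. Suppose that $\ln f$ is a polynomial of degree at most $r$ in the matrix elements of $\rho$. Its degree on an orbit is then at most $rL$, and for $r=1$ it belongs to ${\cal L}$. The degree $rL$ is reached by
\begin{equation}
 \ln f=\alpha\re\big(\bra L\rho\ket0^{\,r}\big)+\mbox{const},\qquad\alpha\ne0,
 \label{witness}
\end{equation}
where $\ket0$ and $\ket L$ are eigenstates with the extreme eigenvalues. The lower bound (\ref{lower}) holds for every $k$, so we arrive at a simple law.

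\medskip
\noindent{\bf Corollary.} {\it For an observable with equally spaced levels, $k$-copy measurements are optimal up to $o(N^{-2})$ for every prior whose log-density is a polynomial of degree at most $r$ in $\rho$ if and only if $r\le2k-1$. For the prior (\ref{witness}), the least sufficient block size is $\lceil(r+1)/2\rceil$.}

\medskip
Every positive integer is thus the required block size for some prior, already for a qubit. Let us return to the prior (\ref{example}), with $\Omega=(1-\sigma_z)/2$. Equation~(\ref{g}) gives
\[
 g=\cos\vartheta\left(1+\frac{r\alpha}{2}\sin^r\vartheta\,\cos r\varphi\right).
\]
For $2k>r$ there is no loss. For $2k\le r$, the $r$-fold symmetry makes $g_k$ the conditional mean of $g$ given $\vartheta$. For small $\alpha$, Eq.~(\ref{exact}) then yields
\[
 \lim_{N\to\infty}\Gamma_k=\frac{r^2\alpha^2}{8}\av{\cos^2\vartheta\,\sin^{2r}\vartheta}_0+O(\alpha^4),
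\]
and the limit is the same for all $k\le r/2$. It is reached by measuring $\sigma_z$ on each copy and adding $g_k/N$, evaluated at the sample average, to that average. For this weakly anisotropic prior, joint measurements bring nothing at order $N^{-2}$ until $k$ exceeds $r/2$, and then they bring the whole gain.

These results can be described in terms of the default data. For the invariant prior, the estimate of Ref.~\cite{HHH} differs from the sample average by $g/N$ to leading order, and the observed data determine $g$. A general prior calls for a shift that depends on an unobserved phase. By Eq.~(\ref{split}), information about that phase is charged to the error through $F$. An optimal measurement must therefore produce the shift while learning almost nothing about the phase. Under the conditions of Eq.~(\ref{exact}), the prior is worth $\av{g_k^2}/V$ copies to an observer who measures $k$ at a time.

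The doubling from $n$ to $2n$ comes from this charge being quadratic. The amplitude (\ref{blaschke}) changes the outcome probabilities by $O(\epsilon^n)$, which costs $O(\epsilon^{2n})$. It shifts the $m$th harmonic of the weak value by an amount of order $\epsilon^m$. The shift outweighs the cost for $m<2n$, and the lemma shows that no amplitude extends this range.

The effect studied here is equivalent to a bounded number of copies, as is the gain found in Ref.~\cite{HHH}. We have not estimated how large $N$ must be for our protocol to approach its limit. When $\delta_k>0$ and $\lambda_k>2/5$, we have bounded the loss on both sides but have not found its value. The criterion for $k\ge2$ with unequally spaced levels, and the extension to mixed states, are not settled by our argument.

\end{document}
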